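# MINIMAX SEQUENTIAL DESIGN IN THE MONOTONE REGRESSION MODEL

Claude

*Autonomous unpublished manuscript*

We determine how many observations are needed to estimate a monotone regression function with values in $[0,1]$ to accuracy $\eta$ in $L_p$, $1\le p<\infty$, when the inputs may be chosen sequentially. The errors are martingale differences with a known bound on their conditional variance. On every partially ordered probability space the answer is an entropy formula, up to powers of $\log(1/\eta)$ in the number of observations and in the accuracy. For Lebesgue measure on $[0,1]^d$ and a fixed positive noise level we find the exact order. In particular, the minimax mean squared error after $T$ observations is of order $T^{-2/(d+2)}$ for $d\le4$ and $T^{-1/(d-1)}$ for $d\ge4$.

*AMS subject classifications.* Primary 62G08, 62L05; secondary 62C20, 68Q32.

*Key words and phrases.* Monotone regression, stochastic regressors, sequential design, metric entropy, membership queries.

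## 1. Introduction

An experimenter who sets the input of a system, say a combination of doses, often knows only that the mean output does not fall when the input is raised. The observations are

$$y_t=\theta_0(x_t)+\varepsilon_t,\qquad t=1,\dots,T, \tag{1.1}$$

with $\theta_0$ increasing, and each $x_t$ may be chosen in the light of the earlier outputs. Christopeit and Tosstorff [4] showed that such feedback can be tolerated: under conditions on the empirical distribution of the inputs, monotone least squares remains strongly consistent. We ask what can be gained from it. How many observations does it take to learn $\theta_0$ if the inputs are chosen as well as possible?

Without feedback the problem is well understood. For independent inputs, minimax rates are governed by metric entropy (cf. [2], [20]). For bounded monotone functions observed on a regular grid in $[0,1]^d$, the mean squared error is of order $T^{-2/3}$ if $d=1$ and, up to logarithms, $T^{-1/d}$ if $d\ge2$ (cf. [21], [12], [7]). With feedback, entropy does not determine the answer for general classes, because a function may be easy to describe and yet hard to find. Rates are known for particular models, such as boundary fragments [14] and smooth or piecewise constant functions [3]. For monotone functions there are noise-free results [10], [18], but we know of none giving the sequential minimax rate with noise in several dimensions.

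We show that for monotone functions there is an entropy formula after all, whatever the ordered space and the measure $\mu$ defining the loss. Let $H(\delta,\eta)$ be the logarithm of the largest number of monotone functions into $[0,1]$ that differ from one another by at most $\delta$ at every point and by at least $\eta$ in $L_p(\mu)$. With normal errors of variance $\sigma^2$, one observation carries information at most of order $\delta^2/\sigma^2$ about such a family, wherever it is taken. This leads to the quantity

$$D(\eta)=\sup_{\eta\le\delta\le1}\Big(1+\frac{\sigma^2}{\delta^2}\Big)H(\delta,\eta). \tag{1.2}$$

Theorem 1 says that $D(\eta)$ observations are necessary and sufficient, up to powers of $\log(1/\eta)$ in their number and in the accuracy. The constants depend only on $p$, and so not on the dimension or size of the space.

For Lebesgue measure on $[0,1]^d$ and fixed $\sigma>0$, Theorem 2 removes all logarithms: the required number is of order $\eta^{-\max\{d+2,\,p(d-1)\}}$. In the same setting, Theorem 3 gives the exponent for every fixed number of stages. For squared error, feedback improves the exponent exactly when $d\ge3$. Two stages give the best exponent for $d=3$, and no fixed number does for $d\ge4$.

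Our approach rests on the fact that maxima and minima of monotone functions are monotone. Suppose a random perturbation of a preliminary estimate is hard to find because it affects each point only with probability about $1/k$. The maximum of $k$ independent copies is again a permissible perturbation, and it is no longer rare, so it can be learned at a cost given by the entropy. The error made for the maximum is at least of order $k$ times the error for a single copy. This factor pays for the search.

Section 2 contains the assumptions, the two main theorems and the argument just described (Proposition 1). Section 3 derives Theorem 1 from it, together with a consequence for membership queries. Section 4 proves Theorem 2 by an explicit design, and Section 5 treats designs with few stages.

## 2. Assumptions and preliminary results

Let $(\mathscr X,\mathscr A,\mu)$ be a known probability space carrying a partial order, and let $\mathscr M$ be the class of measurable increasing functions $\mathscr X\to[0,1]$. Fix $1\le p<\infty$ and write $\|\cdot\|$ for the norm of $L_p(\mu)$.

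A *sequential design* chooses each $x_t\in\mathscr X$ from the earlier inputs and outputs and from auxiliary random draws. It has $B$ *stages* if the observations fall into $B$ consecutive groups and all inputs of a group are fixed before any of its outputs is seen. Let $(\mathscr F_t)$ be a filtration such that the earlier data, $x_t$, and all draws made up to the choice of $x_t$ are $\mathscr F_{t-1}$-measurable. We assume (1.1) with $\theta_0\in\mathscr M$ and:

(A.1) $E(\varepsilon_t\mid\mathscr F_{t-1})=0$ a.e. for all $t$.

(A.2) $E(\varepsilon_t^2\mid\mathscr F_{t-1})\le\sigma^2$ a.e. for all $t$, where $\sigma\ge0$ is known.

Let $T(\eta)$ be the least $T$ for which some sequential design with at most $T$ observations and some estimator $\hat\theta$ satisfy

$$E\|\hat\theta-\theta_0\|^p\le\eta^p \tag{2.1}$$

for all $\theta_0\in\mathscr M$ and all errors obeying (A.1)–(A.2).

For $0<\rho\le\delta\le1$, let $H(\delta,\rho)$ be the supremum of $\log|\Theta|$ over finite sets $\Theta\subset\mathscr M$ whose distinct members satisfy

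$$\sup_x|\theta(x)-\theta'(x)|\le\delta,\qquad\|\theta-\theta'\|\ge\rho,$$

and define $D$ by (1.2). Infinite values are allowed. Constant functions show that $H(\delta,\rho)\ge\log2$, and $D$ is nonincreasing. Throughout, $0<\eta\le1/30$ and $L=\log(1/\eta)$. The letters $c,C$ denote positive constants that may change from line to line.

THEOREM 1. *Under* (A.1)–(A.2), *on every partially ordered probability space and for every $\sigma\ge0$,*

$$\frac{D(30\eta)}{3L}\le T(\eta)\le CL^4\,D\big(c\eta L^{-1/p}\big),$$

*where $c$ and $C$ depend only on $p$. If $\sigma\ge1$, the divisor $3L$ may be omitted. The upper bound is attained with at most $CL$ stages.*

THEOREM 2. *Let $\mathscr X=[0,1]^d$ with the coordinatewise order and Lebesgue measure, and let $\sigma>0$. Under* (A.1)–(A.2),

$$c\,\eta^{-\max\{d+2,\,p(d-1)\}}\le T(\eta)\le C\,\eta^{-\max\{d+2,\,p(d-1)\}},$$

*where $c$ and $C$ depend only on $d$, $p$ and $\sigma$.*

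REMARK 1. The lower bounds hold already for independent $N(0,\sigma^2)$ errors. For $\sigma=0$, $D(\eta)=H(1,\eta)$ is the ordinary packing entropy of $\mathscr M$.

REMARK 2. The powers of $L$ in Theorem 1 are not claimed to be optimal. Its design comes from a minimax theorem, and we give no efficient way to compute it. The estimators in both theorems differ from the least-squares estimator.

We begin with the median-of-means device (cf. [17]).

LEMMA 1. *After a bounded stopping time, let an input $x$ known at that time be used in $2k-1$ consecutive blocks of $n$ observations. Let $\hat y$ be the median of the block means, truncated to $[0,1]$. Then, conditionally on the past at that time,*

$$P(|\hat y-\theta_0(x)|>u)\le\big(4\sigma^2/(nu^2)\big)^k,\qquad u>0.$$

*In particular, for $\alpha\le1/2$, accuracy $u$ with probability $1-\alpha$ costs at most $C(1+\sigma^2/u^2)\log(1/\alpha)$ observations.*

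PROOF. Given everything before it, a block mean errs by more than $u$ with probability at most $\sigma^2/(nu^2)$. The median does so only if some $k$ blocks do, and there are at most $4^k$ choices of these blocks. □

From now on let $\gamma=1/800$ and $G=\{0,\gamma,2\gamma,\dots,1\}$.

LEMMA 2. *Let $\mathscr N$ be a finite class of measurable functions with $\log|\mathscr N|\le H$. Let $z_1,\dots,z_n$ be i.i.d. with law $\nu$, let $w^*$ be a random element of $\mathscr N$ independent of them, and let $Y_1,\dots,Y_n$ be arbitrary random variables. Write $\Delta(w)$ for the proportion of indices with $|Y_i-w(z_i)|>2\gamma$, and let $\hat w$ minimize $\Delta$ over $\mathscr N$. Then*

$$E\,\nu(|\hat w-w^*|>4\gamma)\le4E\Delta(w^*)+2H/n.$$

PROOF. Put $A_w=\{|w-w^*|>4\gamma\}$ and let $\nu_n$ be the empirical measure of the $z_i$. Then $\nu_n(A_{\hat w})\le\Delta(\hat w)+\Delta(w^*)\le2\Delta(w^*)$. For each $w$,

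$$E\big(e^{-n\nu_n(A_w)}\mid w^*\big)=\big(1-(1-e^{-1})\nu(A_w)\big)^n\le e^{-n\nu(A_w)/2}.$$

Jensen's inequality now gives $E\max_w n\big(\nu(A_w)/2-\nu_n(A_w)\big)\le H$. Take $w=\hat w$. □

LEMMA 3. *Let $(X_l,X_l')$, $l=1,\dots,k$, be i.i.d. pairs of nonnegative random variables with $(k-1)P(X_1+X_1'>0)\le1/2$. Then for $u>0$,*

$$P(|X_1-X_1'|>u)\le\frac2k\,P\big(|\max_lX_l-\max_lX_l'|>u\big).$$

PROOF. For each $l$, consider the event that $|X_l-X_l'|>u$ and all other pairs vanish. These $k$ events are disjoint, each implies the event on the right, and each has probability at least $\frac12P(|X_1-X_1'|>u)$. □

The next statement is a special case of the minimax theorem in [8].

LEMMA 4. *Let $S$ be a nonempty closed bounded convex subset of a Hilbert space, and consider a family of continuous affine functions on that space. If every finite convex combination of them is nonpositive at some point of $S$, then there is a point of $S$ at which all of them are nonpositive.*

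Given a function $f$ and a random $z\in\mathscr X^N$, call a random vector $b\in G^N$ an $\alpha$-*reading of $f$ at $z$* if

$$P(|b_i-f(z_i)|>\gamma\mid z)\le\alpha,\qquad i=1,\dots,N. \tag{2.2}$$

The essential feature of the following result is the factor $\mu(f>0)$. The error is small relative to the support of $f$, although that support is unknown.

PROPOSITION 1. *Let $\mathscr L$ be a class of measurable functions $\mathscr X\to[0,1]$ that is closed under maxima of pairs, and let $0<\alpha\le1/2$. Suppose there is a finite class $\mathscr N$ of measurable functions, with $\log|\mathscr N|\le H$, such that*

$$\min_{w\in\mathscr N}\mu(|f-w|>\gamma)\le\alpha\quad\text{for all }f\in\mathscr L. \tag{2.3}$$

*Let $n\ge1$, $K=\lceil\log_2(1/\alpha)\rceil$ and $N=nK$. Then there are a distribution for $z\in\mathscr X^N$ and a measurable estimator $\hat f(x)=\hat f(x;z,b)\in[0,1]$ such that, for every $f\in\mathscr L$ and every $\alpha$-reading $b$ of $f$ at $z$,*

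$$E\,\mu(|\hat f-f|>11\gamma)\le\frac{128H}{n}\,\mu(f>0)+114\alpha. \tag{2.4}$$

PROOF. (a) *Reduction to a prior.* Let $S$ consist of all families of nonnegative functions $\varphi(z)$ and $\psi_{b,a}(z,x)$, $b\in G^N$, $a\in G$, with

$$\varphi\le\alpha^{-N},\qquad\int\varphi\,d\mu^N=1,\qquad\sum_a\psi_{b,a}(z,x)=\varphi(z)\quad\text{a.e., for every }b.$$

This is a closed bounded convex subset of a finite product of $L_2$-spaces. A point of $S$ describes a randomized procedure: draw $z$ with density $\varphi$ and, on seeing $b$, report the value $a$ at $x$ with probability $\psi_{b,a}(z,x)/\varphi(z)$.

Call $(f,\kappa)$ admissible if $f\in\mathscr L$ and $\kappa(b\mid z)$ is a Markov kernel satisfying (2.2) for every $z$. To such a pair attach the continuous affine function

$$\sum_{b,a}\iint\kappa(b\mid z)\psi_{b,a}(z,x)1_{[|a-f(x)|>11\gamma]}\,d\mu^N(z)\,d\mu(x)-\frac{64H}n\mu(f>0)-57\alpha. \tag{2.5}$$

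Suppose some point of $S$ makes (2.5) nonpositive for all admissible pairs. Let $\hat f(x)$ be the smallest median of the value reported at $x$. If this median is farther than $11\gamma$ from $f(x)$, then so is the reported value with probability at least $1/2$. Moreover, the conditional law of any $\alpha$-reading becomes an admissible kernel after a change on a null set. Hence (2.4) follows.

By Lemma 4 it therefore suffices to fix a prior on finitely many admissible pairs and to find a procedure for which the prior mean of (2.5) is nonpositive.

(b) *The procedure.* Let $q(x)$ be the prior probability that $f(x)>0$, and put

$$R_1=\{q>1/8\},\qquad R_k=\{1/(8k)<q\le1/(4k)\},\quad k=2,4,\dots,2^{K-1}.$$

Outside these $K$ sets, $q\le\alpha$. Call $R_k$ large if $\mu(R_k)\ge\alpha$. For each $k$, independently, draw a block of $n$ i.i.d. points, from $\mu(\cdot\mid R_k)$ if $R_k$ is large and from $\mu$ otherwise. The resulting vector $z$ has density at most $\alpha^{-N}$ and is independent of $f$.

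On seeing $b$, draw $f'$ from the conditional law of $f$ given $(z,b)$. On the large sets report $f'(x)$ rounded to $G$, and elsewhere report $0$.

(c) *Its error.* Fix a large $R_k$ and put $\nu=\mu(\cdot\mid R_k)$. Conditionally on $z$, take independent copies $(f_l,b^l,f_l')$, $l=1,\dots,k$, of $(f,b,f')$, and set

$$W=\max_lf_l,\qquad W'=\max_lf_l',\qquad Y_i=\max_lb_i^l.$$

Then $W\in\mathscr L$, $W$ is independent of $z$, and $P(|Y_i-W(z_i)|>\gamma)\le k\alpha$. Choose $w^*\in\mathscr N$ as a function of $W$ so that $\mu(|W-w^*|>\gamma)\le\alpha$. Apply Lemma 2 to the block drawn from $R_k$, breaking ties in a fixed order. Since $E\Delta(w^*)\le k\alpha+\alpha/\mu(R_k)$, we obtain

$$E\,\nu(|\hat w-W|>5\gamma)\le\frac{2H}n+4k\alpha+\frac{5\alpha}{\mu(R_k)}. \tag{2.6}$$

The function $\hat w$ depends only on $(z,b^1,\dots,b^k)$, and given these variables $W$ and $W'$ have the same law. Thus (2.6) also holds for $W'$, and $E\,\nu(|W-W'|>10\gamma)$ is at most twice its right-hand side.

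Given $z$, both $f_l$ and $f_l'$ have the prior law. So for $x\in R_k$, the pair $(f_l(x),f_l'(x))$ is nonzero with conditional probability at most $2q(x)$, and $2(k-1)q(x)\le1/2$. Apply Lemma 3 conditionally on $z$, and integrate over $z$ and $x\in R_k$. This gives

$$E\,\mu\big(R_k\cap\{|f-f'|>10\gamma\}\big)\le\frac{8H}{n}\frac{\mu(R_k)}k+16\alpha\mu(R_k)+\frac{20\alpha}k. \tag{2.7}$$

Hence the contribution of $R_k$ to the mean of the first term in (2.5) is at most the right-hand side of (2.7). The same is true if $R_k$ is not large, since its contribution is then at most $\int_{R_k}q\,d\mu\le\alpha/k$. The rest of $\mathscr X$ contributes at most $\alpha$. Finally,

$$\sum_k\frac{\mu(R_k)}k\le8\int q\,d\mu=8E\mu(f>0),\qquad\sum_k\frac1k\le2.$$

The total is therefore at most $64(H/n)E\mu(f>0)+57\alpha$, as required. □

The comparison of two posterior draws in this proof recalls query by committee [9]. The use of many rarely active copies is in the spirit of the direct-sum argument for set disjointness [1].

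## 3. Proof of the entropy formula

The lower bound is a standard use of Fano's inequality.

LEMMA 5. *For $30\eta\le\delta\le1$,*

$$T(\eta)\ge3\,\frac{\sigma^2}{\delta^2}H(\delta,30\eta)\qquad\text{and}\qquad T(\eta)\ge\frac{0.4}{L}H(\delta,30\eta).$$

PROOF. Let the errors be independent $N(0,\sigma^2)$, and suppose (2.1) holds with $T$ observations. Let $\theta_0$ be uniform on $M\ge2$ functions at mutual $L_p$-distance at least $20\eta$. By Markov's inequality, the function nearest to $\hat\theta$ is the true one with probability at least $0.9$. The binary entropy of $0.1$ is less than $\frac12\log2$, so by Fano's inequality the mutual information between $\theta_0$ and the data is at least $0.4\log M$. Given the past, the choice of $x_t$ carries no information. The mutual information is thus the sum of the conditional informations in the $y_t$.

Take a set $\Theta$ as in the definition of $H(\delta,30\eta)$. At every input its values lie in an interval of length $\delta$. If $\sigma>0$, comparison with the normal law centered at the midpoint bounds each term of the sum by $\delta^2/(8\sigma^2)$. This gives the first inequality.

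For the second, round the members of $\Theta$ down to multiples of $10\eta$. They remain monotone and $20\eta$-separated, and they take at most $1/\eta$ values. Each term is then at most $L$. □

For the upper bound we show that one stage reduces the error of any preliminary estimate by a fixed factor. Put

$$J=\lceil\log_2(1/\eta)\rceil,\qquad\rho=\frac{\gamma\eta}{4J^{1/p}}. \tag{3.1}$$

PROPOSITION 2. *Suppose $D(\rho)<\infty$. For each $g\in\mathscr M$ there are a one-stage design with at most $CL^3D(\rho)$ observations and an estimator $\tilde g$ such that, under* (A.1)–(A.2) *and for all $\theta_0\in\mathscr M$,*

$$\big(E\|\tilde g-\theta_0\|^p\big)^{1/p}\le\tfrac14\|g-\theta_0\|+116\eta.$$

*The constant $C$ depends only on $p$.*

PROOF. We first estimate $u=(\theta_0-g)_+$. For $j=1,\dots,J$ and $\theta\in\mathscr M$ let

$$\delta_j=2^{-j},\qquad f_j^\theta=\frac{(\theta-g-\delta_j)_+}{\delta_j}\wedge1,\qquad\alpha_j=\Big(\frac{\rho}{\gamma\delta_j}\Big)^p,$$

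and write $f_j=f_j^{\theta_0}$. Then

$$u=(u\wedge\delta_J)+\sum_{j=1}^J\delta_jf_j,\qquad\{f_j>0\}=\{u>\delta_j\}. \tag{3.2}$$

Also $\alpha_j\le1/2$, $\log(1/\alpha_j)\le CL$ and $\sum_j\delta_j^p\alpha_j=(\eta/4)^p$.

The class $\mathscr L_j=\{f_j^\theta:\theta\in\mathscr M\}$ is closed under maxima, because $\mathscr M$ is. To verify (2.3), put $g'=(g+\delta_j)\wedge1$ and $g''=(g+2\delta_j)\wedge1$. Then

$$\delta_jf_j^\theta=\big((\theta\vee g')\wedge g''\big)-g'.$$

The functions $(\theta\vee g')\wedge g''$ belong to $\mathscr M$ and differ pointwise by at most $\delta_j$. A maximal $\rho$-separated set of them has at most $e^{H(\delta_j,\rho)}$ members and approximates each of them within $\rho$ in $L_p$. By Markov's inequality, (2.3) holds for $\mathscr L_j$ with $H=H(\delta_j,\rho)$ and $\alpha=\alpha_j$.

Apply Proposition 1 to $\mathscr L_j$ with $n=\lceil128\cdot64^pH(\delta_j,\rho)\rceil$, drawing all points at the start of the stage. At each point, estimate $\theta_0$ within $\gamma\delta_j/2$ with conditional probability at least $1-\alpha_j$, by Lemma 1. Substituting the estimates into the definition of $f_j$ and rounding to $G$ gives an $\alpha_j$-reading of $f_j$. The number of observations spent on the index $j$ is at most

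$$CL^2(1+\sigma^2/\delta_j^2)H(\delta_j,\rho)\le CL^2D(\rho).$$

We obtain estimators $\hat f_j$ for which the sets $A_j=\{|\hat f_j-f_j|>11\gamma\}$ satisfy

$$E\mu(A_j)\le64^{-p}\mu(u>\delta_j)+114\alpha_j. \tag{3.3}$$

Put $\hat u=\sum_j\delta_j(\hat f_j-11\gamma)_+$. Outside $A_j$, the function $(\hat f_j-11\gamma)_+$ is within $22\gamma$ of $f_j$ and vanishes wherever $f_j$ does. On $A_j$ the difference is at most $1$. Summing geometric series in (3.2), we get

$$|\hat u-u|\le\eta+44\gamma u+2\max_j\delta_j1_{A_j}.$$

Since $\sum_j\delta_j^p1_{[u>\delta_j]}\le2u^p$, (3.3) yields

$$E\big\|\max_j\delta_j1_{A_j}\big\|^p\le2\cdot64^{-p}\|u\|^p+114(\eta/4)^p.$$

By Minkowski's inequality,

$$\big(E\|\hat u-u\|^p\big)^{1/p}\le\big(44\gamma+\tfrac1{16}\big)\|u\|+58\eta\le\tfrac18\|g-\theta_0\|+58\eta.$$

Reversing the order of $\mathscr X$ and replacing $\theta_0,g$ by $1-\theta_0,1-g$ gives, in the same stage, an estimator $\hat v$ of $(g-\theta_0)_+$ with the same bound. Take $\tilde g=g+\hat u-\hat v$. □

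PROOF OF THEOREM 1. By Lemma 5, $D(30\eta)\le(2.5L+1/3)T(\eta)\le3L\,T(\eta)$. If $\sigma\ge1$, then $1+\sigma^2/\delta^2\le2\sigma^2/\delta^2$, and the first inequality of the lemma gives $D(30\eta)\le T(\eta)$.

For the upper bound, take $J$ and $\rho$ from (3.1) and suppose $D(\rho)<\infty$. Then $H(1,\rho)<\infty$, so there is a finite $\rho$-net $\mathscr G\subset\mathscr M$. Start from any $g_0\in\mathscr G$. Given $g_r$, apply Proposition 2 with $g=g_r$ and fresh random draws, and let $g_{r+1}$ be a member of $\mathscr G$ nearest to $\tilde g$. As $\mathscr G$ is finite, this defines a measurable procedure, and

$$\|g_{r+1}-\theta_0\|\le2\|\tilde g-\theta_0\|+\rho.$$

Write $e_r=(E\|g_r-\theta_0\|^p)^{1/p}$. Assumptions (A.1)–(A.2) continue to hold for the later errors conditionally on $g_r$. Hence Proposition 2 and Minkowski's inequality give $e_{r+1}\le e_r/2+233\eta$. Since $e_0\le1$, we have $e_J\le467\eta$, after $J$ stages and at most $CL^4D(\rho)$ observations. Replace $\eta$ by $\eta/467$. □

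REMARK 3. Except for the rounding in Lemma 5, we have used only that $\mathscr M$ is closed under maxima, minima and the addition of constants followed by truncation to $[0,1]$. For $\sigma\ge1$, Theorem 1 therefore holds for every nonempty class with these properties. Examples are the functions into $[0,1]$ with a given Lipschitz bound on a metric space, with or without a monotonicity constraint.

Proposition 1 also applies to sets. Let $\mathscr U$ be a nonempty class of measurable sets closed under finite unions and intersections, such as the upper sets of a partial order. Let $H_0(\eta)$ be the logarithm of the largest number of its members at mutual distance $\mu(U\triangle V)\ge\eta$. A membership query reveals whether a chosen point lies in the unknown $U\in\mathscr U$. Let $Q(\eta)$ be the least number of sequential, possibly randomized, queries that guarantees $E\mu(\hat U\triangle U)\le\eta$ for all $U\in\mathscr U$.

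COROLLARY 1. *There are absolute constants $c,C$ such that, for every such $\mathscr U$ and every $\mu$,*

$$\tfrac12H_0(20\eta)\le Q(\eta)\le CL^2\big(1+H_0(c\eta)\big).$$

PROOF. The lower bound follows as in Lemma 5, since an answer carries information at most $\log2$.

For the upper bound, let $V$ belong to an $\eta$-net of $\mathscr U$ with at most $e^{H_0(\eta)}$ members. The classes $\{1_{U\setminus V}:U\in\mathscr U\}$ and $\{1_{V\setminus U}:U\in\mathscr U\}$ are closed under maxima and satisfy (2.3) with $H=H_0(\eta)$ and $\alpha=\eta$. Apply Proposition 1 to both with $n=1+\lceil512H_0(\eta)\rceil$, and round the estimates to $0$ or $1$. This gives a set $\tilde U$ with

$$E\mu(\tilde U\triangle U)\le\tfrac14\mu(V\triangle U)+228\eta.$$

Now iterate as in the proof of Theorem 1. □

*Counterexample.* For arbitrary classes the formula (1.2) fails badly. Let $\mu$ be uniform on $N\ge100$ points, let $p=2$ and $\sigma=1$, and replace $\mathscr M$ by the indicators of single points. Then $D\le2\log N$ at every accuracy. However, $N/2$ observations miss a uniformly placed point with probability at least $1/2$, and it is then uniform on at least $N/2$ locations. The mean squared error is therefore at least $1/(4N)$, so that $T(\eta)>N/2$ for $\eta=1/(3\sqrt N)$.

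The closest earlier result seems to be that of Linial and Saks [16]. They showed that an upper set of a finite partial order can be identified exactly by a number of membership queries proportional to the logarithm of the number of upper sets. Corollary 1 is an approximate counterpart, valid for any measure and for infinite spaces, at the price of the factor $L^2$. Theorem 1 extends the principle to real-valued functions and noise. Kulkarni, Mitter and Tsitsiklis [15] showed that metric entropy determines the number of *arbitrary* yes-or-no questions needed to learn a set. By Corollary 1, for upper sets little is lost by asking only about single points. Other bounds for active learning involve a further parameter, such as the splitting index [6], the disagreement coefficient [13] or, for monotone classifiers, the width of the order [19].

## 4. An explicit design on the unit cube

From here on $\mathscr X=[0,1]^d$, $\mu$ is Lebesgue measure, $\sigma>0$, and constants may depend on $d,p,\sigma$. Grid cubes are taken half-open, except at the upper boundary of $\mathscr X$. For such a cube $Q$, let $\omega(Q)$ be the difference between the values of $\theta_0$ at its upper and lower corners. It bounds the oscillation of $\theta_0$ on $Q$.

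As in [3], the design refines the grid where the function changes quickly. Suppose that $p>1$ and that $\eta$ is a power of $1/2$. Put

$$s=\frac1{p-1},\qquad h_i=\eta2^{-i},\qquad\tau_i=\eta2^{si},\qquad i=0,\dots,I,$$

where $I$ is the first index with $\tau_I\ge1$. Then

$$h_i\tau_i^{p-1}=\eta^p,\qquad\tau_I\le2^s,\qquad h_I\ge\eta^p/2. \tag{4.1}$$

A dyadic cube of side $h_i$ is said to have level $i$. Call it *heavy* if $\omega(Q)>\tau_i$ and *light* otherwise, and let $N_i$ be the number of heavy cubes of level $i$.

Bounding each $N_i$ separately would lose a logarithm. The next lemma bounds all levels at once. It is akin to the weak-type estimates for functions of bounded variation in [5].

LEMMA 6. *For every $\theta_0\in\mathscr M$, we have $\sum_{i=0}^Ih_i^{d-1}\tau_iN_i\le C$.*

PROOF. First let $F:\mathbb R\to[0,1]$ be increasing, and put $E_i=\{t:F(t+h_i)-F(t-h_i)>\tau_i\}$. For each $i$ choose a maximal family of disjoint intervals $[t-h_i,t+h_i]$ with $t\in E_i$. It has a finite number $n_i$ of members, and the length of $E_i$ satisfies $|E_i|\le4h_in_i$.

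Go through all chosen intervals from level $I$ down to level $0$, marking each one that meets no interval already marked. The marked intervals are disjoint, so their thresholds $\tau$ sum to at most $1$. Every unmarked interval meets a marked one of higher level. A marked interval of level $j$ meets at most two chosen intervals of each level $i\le j$. Since $\sum_{i\le j}\tau_i\le\tau_j/(1-2^{-s})$, it follows that

$$\sum_i\frac{\tau_i}{h_i}|E_i|\le4\sum_i\tau_in_i\le\frac8{1-2^{-s}}. \tag{4.2}$$

Now extend $\theta_0$ to $\mathbb R^d$ by truncating each coordinate to $[0,1]$, and let $\mathbf 1=(1,\dots,1)$. Every $x$ in a heavy cube of level $i$ satisfies $\theta_0(x+h_i\mathbf 1)-\theta_0(x-h_i\mathbf 1)>\tau_i$, and these cubes have total volume $N_ih_i^d$. Write $x=(v,0)+t\mathbf 1$ with $v\in[-1,1]^{d-1}$, a change of variables with Jacobian $1$. Apply (4.2) to $F(t)=\theta_0((v,0)+t\mathbf 1)$ and integrate over $v$. □

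PROOF OF THEOREM 2. *Upper bound.* It suffices to treat dyadic $\eta$ and $p>1$. The case $p=1$ follows from $p=1+1/d$, which has the same exponent $d+2$. Put

$$T_0=\eta^{-\max\{d+2,\,p(d-1)\}},\qquad\beta=2^{-d-2-s}.$$

To *examine* a cube of level $i$, estimate $\theta_0$ at its lower and upper corners from fresh observations, using Lemma 1 with $k=\lceil p\rceil$ and $n=\lceil C_1\tau_i^{-2}\rceil$. This takes at most $C\tau_i^{-2}$ observations. If $C_1$ is large enough, each of the two estimation errors $\xi$ satisfies, conditionally on the past,

$$P(|\xi|>\tau_i/2)\le\beta/2,\qquad E|\xi|^p\le C\tau_i^p. \tag{4.3}$$

Begin by examining all cubes of level $0$. Whenever the estimate of $\omega(Q)$ for a cube of level $i$ exceeds $2\tau_i$, split $Q$ and examine its $2^d$ children. Otherwise let $\hat\theta$ on $Q$ equal the estimate at the lower corner. No cube of level $I$ is split. By (4.3), an examined light cube is split with conditional probability at most $\beta$.

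We first analyze this procedure without a limit on the number of observations. Let $V_i$ be the expected number of examined cubes of level $i$. Then $V_0=\eta^{-d}$ and $V_{i+1}\le2^d(N_i+\beta V_i)$. By Lemma 6, the finite sum $S=\sum_ih_i^{d-1}\tau_iV_i$ satisfies

$$S\le1+2^{1+s}(C+\beta S),$$

whence $S\le C$. On an examined cube that is not split, $|\hat\theta-\theta_0|\le2\tau_i+2|\xi|+|\xi'|$, where $\xi$ and $\xi'$ are the errors at its lower and upper corners. So by (4.3) and (4.1),

$$E\|\hat\theta-\theta_0\|^p\le C\sum_iV_ih_i^d\tau_i^p=C\eta^pS\le C\eta^p. \tag{4.4}$$

The number of observations is at most $CZ$, where $Z$ is the sum of $\tau_i^{-2}$ over all examined cubes. Let $Z'$ be the same sum over the light cubes that are split. The sequence $h_i^{1-d}\tau_i^{-3}$ is geometric, and by (4.1) its first and last terms are at most $CT_0$. Lemma 6 therefore gives $\sum_iN_i\tau_i^{-2}\le CT_0$, and

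$$Z\le\eta^{-d-2}+2^d\sum_iN_i\tau_i^{-2}+2^dZ'\le CT_0+2^dZ'. \tag{4.5}$$

For an indicator $\chi$ with mean at most $\beta$ and for $0\le\lambda\le1$, we have $Ee^{\lambda\chi}\le e^{2\beta\lambda}$. Applying this conditionally at each examination, with $\lambda=\eta^2\tau_i^{-2}$, gives

$$E\exp\{\eta^2(Z'-2\beta Z)\}\le1.$$

Thus $Z'\le2\beta Z+T_0$, except with probability at most $e^{-\eta^2T_0}\le e^{-1/\eta}$. On this event (4.5) yields $Z\le CT_0$. We may therefore stop after $CT_0$ observations and put $\hat\theta=0$ if the procedure is unfinished. This adds at most $e^{-1/\eta}\le C\eta^p$ to (4.4). Rescaling $\eta$ proves the upper bound.

*Lower bound.* We use two familiar families (cf. [11], [12]). Recall that $\{0,1\}^n$ contains at least $e^{n/8}$ vectors at mutual Hamming distance at least $n/4$. Divide $\mathscr X$ into $m^d$ equal cubes indexed by $\{0,\dots,m-1\}^d$, and call the sum $r(Q)$ of the indices the *rank* of $Q$. If $x\le x'$ lie in different cubes, the cube of $x'$ has the larger rank. Since $T(\eta)\ge1$, we may assume that $\eta$ is small.

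The functions equal to $(r(Q)+v_Q)/(dm)$ on $Q$, with $v_Q\in\{0,1\}$, belong to $\mathscr M$. With $m=\lfloor1/(120d\eta)\rfloor$ they show that $H(1/(dm),30\eta)\ge m^d/8$. Lemma 5 gives $T(\eta)\ge c\eta^{-d-2}$.

Some rank is shared by at least $m^{d-1}/d$ cubes. Assign the value $0$ to lower ranks, $1$ to higher ranks, and arbitrary values $v_Q\in\{0,1\}$ to the cubes of that rank. With $m=\lfloor(30\eta)^{-p}/(4d)\rfloor$ these functions show that $H(1,30\eta)\ge m^{d-1}/(8d)$. Lemma 5 gives $T(\eta)\ge c\eta^{-p(d-1)}$. □

## 5. Designs with few stages

In practice the inputs can often be revised only a few times. Let $T_B(\eta)$ be defined like $T(\eta)$, but for designs with at most $B$ stages. The case $B=1$ covers all designs without feedback, randomized or not. Put $a_0=0$ and $a_r=d^{-1}+\dots+d^{-r}$, so that $da_r=1+a_{r-1}$.

THEOREM 3. *In the setting of Theorem 2, for every fixed $B\ge1$,*

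$$c\,\eta^{-\max\{d+2,\,p/a_B\}}\le T_B(\eta)\le CL^{d+2}\,\eta^{-\max\{d+2,\,p/a_B\}},$$

*where $c$ and $C$ depend only on $d,p,\sigma$ and $B$.*

PROOF. *Lower bound.* In view of Theorem 2, it is enough to show that the risk $E\|\hat\theta-\theta_0\|^p$ with $T$ observations is at least $cT^{-a_B}$ under some prior, even without noise. Let $M_0=1$ and

$$m_r=\Big\lceil\big((2d)^BT/M_{r-1}^{d-1}\big)^{1/d}\Big\rceil,\qquad M_r=m_rM_{r-1}.$$

Since $M_r\le M_{r-1}+C(TM_{r-1})^{1/d}$, induction gives $M_B\le CT^{a_B}$.

The cube $\mathscr X$ forms generation $0$. Divide each cube of generation $r-1$ into $m_r^d$ subcubes and, independently for each cube, draw the rank of a uniformly chosen subcube. Set $\theta_0=0$ on subcubes of lower rank and $\theta_0=1$ on those of higher rank. The subcubes of the drawn rank belong to generation $r$. On the cubes of generation $B$, let $\theta_0$ take independent fair values in $\{0,1\}$. The resulting function is in $\mathscr M$. At step $r$, each rank is drawn with probability at most $1/m_r$. By the Cauchy–Schwarz inequality, a cube has on average at least $m_r^{d-1}/d$ offspring.

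Call a cube of generation $r$ *untouched* if it contains no input from the first $r$ stages, and let $U_r$ be the number of such cubes. After stage $r$, reveal the untouched cubes of generation $r$ and the whole construction outside them. By induction, the draws inside them are still independent and have their prior law. The inputs of stage $r$ are thus fixed independently of the ranks drawn in the untouched cubes of generation $r-1$. Each input falls into an offspring of such a cube with probability at most $1/m_r$. Therefore

$$EU_r\ge\frac{m_r^{d-1}}d\,EU_{r-1}-\frac T{m_r}.$$

The choice of $m_r$ ensures $T/m_r\le(2d)^{-B}M_r^{d-1}$, and so $EU_r\ge(2d)^{-r}M_r^{d-1}$. Each untouched cube of generation $B$ contributes at least $2^{-p}M_B^{-d}$ to the conditional risk. The risk is hence at least $c/M_B\ge cT^{-a_B}$.

*Upper bound.* Let $\eta=2^{-J}$. For $j=1,\dots,J$ run the following procedure in parallel, with $\delta=\delta_j=2^{-j}$ and $\alpha=\alpha_j=(\eta/\delta_j)^p/J$. Put $v_r=\alpha^{a_r/a_B}$, and let $\ell_r$ be the power of $1/2$ in $(\delta v_r/2,\delta v_r]$.

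At stage $1$ consider all dyadic cubes of side $\ell_1$. At stage $r>1$ consider those of side $\ell_r$ inside the cubes retained at stage $r-1$. Estimate both corner values within $\delta/8$, and retain the cube if the estimate of $\omega(Q)$ exceeds $\delta/2$. On a cube that is not retained, let $g_j$ equal the estimate at the lower corner. On the cubes still retained after stage $B$, put $g_j=0$.

Suppose all estimates have the stated accuracy. The cubes of side $\ell$ form at most $d\ell^{1-d}$ diagonal chains, along each of which the $\omega(Q)$ sum to at most $1$. A retained cube has $\omega(Q)>\delta/4$, so the volume retained at stage $r$ is at most $4dv_r$. Consequently $\mu(|g_j-\theta_0|>\delta_j)\le4d\alpha_j$, and the number of cubes considered at stage $r$ is at most

$$Cv_{r-1}(\delta v_r)^{-d}=C\delta^{-d}\alpha^{-1/a_B}.$$

We abandon the procedure and report $0$ if this number is exceeded. The number of corner estimates is then polynomial in $1/\eta$. By Lemma 1, $CL\delta^{-2}$ observations per corner make all of them accurate with probability at least $1-\eta^p$. Since $1/a_B\le d$, the total number of observations is at most

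$$CL^{d+1}\sum_j\delta_j^{-d-2}(\delta_j/\eta)^{p/a_B}\le CL^{d+2}\eta^{-\max\{d+2,\,p/a_B\}}.$$

Finally let $G_0=0$, and let $G_j$ be $g_j$ truncated to $[G_{j-1}-2\delta_j,\,G_{j-1}+2\delta_j]$. At a point where $|g_i-\theta_0|\le\delta_i$ for all $i\le j$, induction gives $|G_j-\theta_0|\le\delta_j$. If the first violation occurs at $j$, then $|G_J-\theta_0|\le6\delta_j$. So when all corner estimates are accurate,

$$\|G_J-\theta_0\|^p\le\eta^p+4d\sum_j(6\delta_j)^p\alpha_j\le C\eta^p.$$

Truncate $G_J$ to $[0,1]$ and rescale $\eta$. □

For $p=2$ the exponent in Theorem 3 is $\max\{d+2,2d\}$ when $B=1$, against $\max\{d+2,2d-2\}$ in Theorem 2. The two differ exactly when $d\ge3$. For $d=3$ we have $2/a_2=4.5<5$, so a single revision of the design lowers the mean squared error from $T^{-1/3}$ to $T^{-2/5}$, up to logarithms. For $d\ge4$ we have $2/a_B>2d-2\ge d+2$ for every $B$, so each further stage improves the exponent and no fixed number attains the rate $T^{-1/(d-1)}$.

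## REFERENCES

[1] Bar-Yossef, Z., Jayram, T. S., Kumar, R. and Sivakumar, D. (2004). An information statistics approach to data stream and communication complexity. *J. Comput. System Sci.* **68** 702–732.

[2] Birgé, L. (1983). Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. verw. Gebiete* **65** 181–237.

[3] Castro, R., Willett, R. and Nowak, R. (2005). Faster rates in regression via active learning. *Adv. Neural Inf. Process. Syst.* **18**.

[4] Christopeit, N. and Tosstorff, G. (1987). Strong consistency of least-squares estimators in the monotone regression model with stochastic regressors. *Ann. Statist.* **15** 568–586.

[5] Cohen, A., Dahmen, W., Daubechies, I. and DeVore, R. (2003). Harmonic analysis of the space BV. *Rev. Mat. Iberoamericana* **19** 235–263.

[6] Dasgupta, S. (2005). Coarse sample complexity bounds for active learning. *Adv. Neural Inf. Process. Syst.* **18**.

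[7] Deng, H. and Zhang, C.-H. (2020). Isotonic regression in multi-dimensional spaces and graphs. *Ann. Statist.* **48** 3672–3698.

[8] Fan, K. (1953). Minimax theorems. *Proc. Nat. Acad. Sci. U.S.A.* **39** 42–47.

[9] Freund, Y., Seung, H. S., Shamir, E. and Tishby, N. (1997). Selective sampling using the query by committee algorithm. *Machine Learning* **28** 133–168.

[10] Gaillard, P., Gerchinovitz, S. and de Montbrun, É. (2023). Adaptive approximation of monotone functions. arXiv:2309.07530.

[11] Gao, F. and Wellner, J. A. (2007). Entropy estimate for high-dimensional monotonic functions. *J. Multivariate Anal.* **98** 1751–1764.

[12] Han, Q., Wang, T., Chatterjee, S. and Samworth, R. J. (2019). Isotonic regression in general dimensions. *Ann. Statist.* **47** 2440–2471.

[13] Hanneke, S. (2014). Theory of disagreement-based active learning. *Found. Trends Mach. Learn.* **7** 131–309.

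[14] Korostelev, A. (1999). On minimax rates of convergence in image models under sequential design. *Statist. Probab. Lett.* **43** 369–375.

[15] Kulkarni, S. R., Mitter, S. K. and Tsitsiklis, J. N. (1993). Active learning using arbitrary binary valued queries. *Machine Learning* **11** 23–35.

[16] Linial, N. and Saks, M. (1985). Every poset has a central element. *J. Combin. Theory Ser. A* **40** 195–210.

[17] Nemirovsky, A. S. and Yudin, D. B. (1983). *Problem Complexity and Method Efficiency in Optimization.* Wiley, New York.

[18] Papageorgiou, A. (1993). Integration of monotone functions of several variables. *J. Complexity* **9** 252–268.

[19] Tao, Y. and Wang, Y. (2021). New algorithms for monotone classification. *Proc. 40th ACM Symp. Principles of Database Systems.*

[20] Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. *Ann. Statist.* **27** 1564–1599.

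[21] Zhang, C.-H. (2002). Risk bounds in isotonic regression. *Ann. Statist.* **30** 528–555.
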